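# Partitioning with One Histogram and a Few Ranges per Processor

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting algorithms based on sampling and histogramming give each of $p$ processors one range of keys, and pay for better balance with more samples or more rounds. We ask what a single round achieves if each processor may own a fixed number $c\ge2$ of non-adjacent ranges. Consider $N$ independently sampled keys and imbalance $\epsilon$, with $\min(N,p/\epsilon)$ polynomial in $p$. We determine the sample size at which such a partition exists, up to a factor $1+o(1)$ and an additive term $p\,\mathrm{polylog}\,p$. The main term has order $\min(N,p/\epsilon)^{1/c}$. For two ranges it is $\sqrt{p/(2\epsilon)}$ when $\epsilon N/p\to\infty$, and $\sqrt{eN/2}$ for exact balance. We also give a polynomial-time algorithm that matches this sample size up to polylogarithmic factors, provided that a vanishing fraction of the processors may own $O(\log p)$ ranges.

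## 1 Introduction

A round of histogramming reveals the global rank of every sampled key. A central processor then cuts the sorted order at some of these keys and assigns the resulting ranges to processors. With one range per processor, the scanning algorithm of Axtmann et al. [2] reaches imbalance $\epsilon$ from $O(p\log p+p/\epsilon)$ samples. Harsh, Kale and Solomonik [7] reduce the dependence on $\epsilon$ by repetition. Their Histogram sort with sampling (HSS) takes $k$ rounds of $O(p(\log p/\epsilon)^{1/k})$ samples each.

Their application study suggests another resource. The ChaNGa code already uses about ten buckets per core, and the buckets on one node need not be adjacent. HSS balances each bucket separately, although several unequal buckets could add up to a balanced processor. How much sampling does this freedom save?

We show that $c$ ranges per processor replace the term $p/\epsilon$ by its $c$th root, in one round. Unlike the root obtained from extra rounds, this one also applies to the factor $p$. When $\min(N,p/\epsilon)$ is polynomial in $p$ and the new term dominates $p\,\mathrm{polylog}\,p$, the threshold is sharp and we find its leading constant. The result includes exact balance. For $N\le p^c$, one histogram of $p\,\mathrm{polylog}\,p$ keys suffices to give every processor exactly $N/p$ keys. With one range each, a single independent sample would have to contain almost the whole input.

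The difficulty is that the cuts and the assignment must be chosen together. Each cut affects two processors, and at the threshold there are only just enough choices to meet all load constraints. We view the processors as vertices of an expander whose edges are the cuts. Expansion limits how many balanced partitions can pass through a prescribed set of cuts, and this implies that a random sample contains one.

The threshold theorem proves existence. We complement it with a polynomial-time extension of the scanning algorithm that uses $cp+O(p/\log p)$ ranges in total.

## 2 Problem Statement

There are $N=pn$ distinct keys, identified with their ranks $0,\dots,N-1$. Each is sampled independently with probability $q=\min(1,S/N)$. We call $q$ the *rate* and $S$ the *sample size*.

A partition chooses sampled *cuts* $0<x_1<x_2<\dots<N$ and assigns the ranges $[0,x_1),[x_1,x_2),\dots$ to processors. It is *balanced* if no processor gets more than $n+\Delta$ keys, where $\Delta=\lfloor\epsilon n\rfloor$ and $0\le\epsilon\le1$. It is a *$c$-partition* if no processor gets more than $c$ ranges.

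After one data exchange and local sorting, the global rank of every key is known. For $c\ge2$, however, the keys do not increase with the processor number, so this output is weaker than that of [2, 7, 14].

Put $b=\Delta+1$ and $\beta=b^b/\Delta^\Delta$, with $0^0=1$. Then $b\le\beta\le eb$ and $N/b=\Theta(\min(N,p/\epsilon))$. The threshold will be

$$S^*=\left(\frac{c!\,(c-1)!\,e^{c-1}}{c^c}\cdot\frac N\beta\right)^{1/c}.$$

**Standing assumptions.** The integer $c\ge2$ and a constant $a$ are fixed, $p\to\infty$, $n\ge\ln p$, and $N/b\le p^a$.

We write w.h.p. for probability $1-O(1/p)$. The letter $K$ denotes a constant depending on $c$ and $a$. The letter $\Lambda$ denotes a power of $\log p$ whose exponent depends only on $c$. Both may change between occurrences.

| Symbol | Meaning |
|---|---|
| $M=cp$ | number of ranges when every processor has $c$ |
| $s=(N/b)^{1/c}/p$ | order of $S^*/p$; it satisfies $bp^{c-1}=n/s^c$ |
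| $\bar s$ | $\max(1,s)$ |
| $q_*=S^*/N$ | threshold rate, of order $s/n$ |

## 3 Related work

### 3.1 Sampling and histogramming

Harsh et al. [7] formalize the analysis of the scanning algorithm [2] and introduce HSS. Yang, Harsh and Solomonik [14] improve HSS to $O(\log^*p+\log(1/\epsilon))$ rounds of $O(p)$ samples. They also prove that one round needs $\Omega(p\log p)$ samples. These results all use one range per processor.

Li and Sevcik [9] introduced overpartitioning, which creates more buckets than processors and deals them out by size. In our problem the bucket boundaries are also selected after the histogram is known.

### 3.2 Number partitioning

Thresholds for splitting random integers into parts of equal sum are studied in [3, 4, 12]. There the items are given and the number of parts is fixed. Here the number of parts grows, each part has boundedly many items, and the items are chosen subject to tiling an interval. The last phase of our algorithm uses the fact, due to Lueker [10], that logarithmically many random numbers have dense subset sums. We prove the simple form we need.

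### 3.3 Spread distributions

We use the following theorem of Frankston, Kahn, Narayanan and Park [6], which builds on [1].

**Theorem 3.1.** *There is an absolute constant $K_0$ with the following property. Let $F$ be a random subset of a finite set, with $|F|\le r$ for some $r\ge2$, and with $\Pr[T\subseteq F]\le\rho^{|T|}$ for every $T$. Then a sample of rate $\min(1,K_0\rho\log r)$ contains a possible value of $F$ with probability at least $1/2$.*

Removing the logarithm by exposing the sample in two stages is an idea of Kahn, Narayanan and Park [8]. We use the minimum fragments of Park and Pham [11]. Expansion conditions play a similar role in thresholds for spanning subgraphs [13, 15]. Our contribution is the counting in Sections 4.2 and 4.3.

## 4 Partitioning with $c$ Ranges

We first obtain $S^*$ by counting partitions. We then construct a random balanced partition that ignores the sample, and bound the probability that it uses a prescribed set of cuts. The bound for large sets lets a sample of size about $S^*$ supply half of the cuts. The bound for small sets lets a much smaller sample supply the rest.

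### 4.1 Necessary sample size

The *slack* of a processor is $n+\Delta$ minus its load. Slacks are nonnegative and sum to $p\Delta$. Define

$$P_i=\frac{(ci)!}{c!^{\,i}\,i!},\qquad V=\binom{p\Delta+p-1}{p-1},\qquad Q=\binom{n-1}{c-1},\qquad Z=P_pVQ^p.$$

Here $P_i$ counts groupings of $ci$ objects into $c$-sets, $V$ counts slack vectors, and $Q$ counts compositions of $n$ into $c$ positive parts. Stirling's formula gives $bV=\binom{pb}{p}=\beta^pe^{O(\log p)}$, and then

$$Z=e^{o(p)}q_*^{-M}/b=e^{o(p)}q_*^{-(M-1)}.\tag{1}$$

The second equality holds because $|\log(bq_*)|=O(\log p)$.

**Lemma 4.1.** *Fix $\delta\in(0,1)$. Each of the following holds w.h.p.*

1. *If $S\le\frac15p\ln p$, there is no balanced partition.*
2. *If $S\le(1-\delta)S^*$, there is no balanced $c$-partition.*
3. *If $S/S^*$ is below a sufficiently small constant, there is no balanced partition with $cp+O(p/\log p)$ ranges in total.*

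*Proof.* For part 1, take $\lfloor p/3\rfloor$ disjoint blocks of $2n$ consecutive positive ranks. Since $q\le1/5$, each is unsampled with probability at least $e^{-4qn}\ge p^{-4/5}$, independently. So one of them is unsampled w.h.p., and some range has more than $2n$ keys.

For the other parts, monotonicity lets us take $S$ equal to the stated bound. By part 1 we may assume $s\to\infty$. Then $p\Delta=o(n)$, so no processor is empty. Let processor $i$ have $c_i\ge1$ ranges, and put $M'=\sum c_i$. Up to relabelling processors, the expected number of balanced partitions is at most

$$\frac V{p!}\sum_{c_1,\dots,c_p}M'!\,q^{M'-1}\prod_i\frac{(n+\Delta)^{c_i-1}}{c_i!\,(c_i-1)!}.\tag{2}$$

In part 2 we have $M'!\le M!\,p^{M'-M}$, and with this substitution the sum factorizes. In each factor, the terms with $c_i<c$ are $O(1/S)$ times the term with $c_i=c$. So (2) is at most $e^{o(p)}Zq^{M-1}=e^{o(p)}(1-\delta)^{M-1}$.

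In part 3 there are at most $K^p$ terms, each contributing at most $K^p(bq)^{p-1}S^{M'-p}$. Since $S^{O(p/\log p)}=e^{O(p)}$, the total is at most $(O(bS^c/N))^p$. This is exponentially small if $S/S^*$ is small enough. ∎

### 4.2 Random plans

Until Theorem 4.8, assume $\Delta\le n/(2p)$. A *plan* divides $[0,N)$ into $M$ nonempty intervals, called *pieces*, and groups them into $p$ unlabelled processors. Each processor has $c$ pieces and load at most $n+\Delta$. The cuts of a plan need not be sampled.

To generate a random plan, choose a uniform grouping of the indices $1,\dots,M$ and a uniform slack vector. Then independently choose a uniform composition of each load $n_i$ into $c$ parts, and lay out the pieces in index order.

All loads lie in $[n/2,2n]$, and $\sum|n_i-n|\le2p\Delta\le n$. Therefore

$$\prod_i\binom{n_i-1}{c-1}=\Theta(Q^p),\tag{3}$$

so each plan has probability $\Theta(1/Z)$.

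For a nonempty proper set $U$ of processors, let $r(U)$ be the number of maximal runs formed by its pieces, reading the indices cyclically. A set and its complement have the same number of runs.

Put $L=\lceil3c\ln p\rceil$ and $D=\lceil4b\ln p\rceil$. A piece is *long* if its length is at least $n/(4c)$. A set of $c$ pieces is *admissible* if its total length lies in $[n+\Delta-D,\,n+\Delta]$.

**Lemma 4.2.** *For some $\eta=\eta(c)>0$, the following hold together with probability $e^{1-c}-o(1)$.*

- **(G1)** *Every $U$ with $1\le|U|\le p/2$ has $r(U)\ge\max(c,\eta|U|)$. At most $\sqrt p$ such sets have both $|U|\ge2$ and $r(U)=c$.*
- **(G2)** *Any $L$ consecutive pieces include a long one.*
- **(G3)** *Every slack is at most $D$.*
- **(G4)** *Each piece lies in at most $R=\Lambda(\bar s/s)^c$ admissible sets. At most $X=p\log^2p/s^c$ admissible sets are not processors.*

The proof is in Appendix A. Call such plans *good*. Let $F$ be the set of $M-1$ cuts of a random plan conditioned to be good. Each good plan then has probability at most $K/Z$.

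A set $T$ of $j\ge1$ cuts divides $[0,N)$ into $j+1$ *segments*. For a plan whose cuts include $T$, form a bipartite multigraph on the segments and the processors, with one edge per piece. Let it have $\kappa+1$ components. A component is *giant* if it has more than $p/2$ processors.

**Lemma 4.3.** *There is $\theta=\theta(c)\in(0,1)$ such that the following hold for every good plan containing $T$, where $m=M-1-j$.*

1. *We have $c\kappa\le j$, and the non-giant components contain $O(j)$ processors.*
2. *If $j\le M/2$, then $c\kappa\le(1-\theta)j$.*
3. *If $j>M/2$, then $j-c\kappa\ge\theta m-O(\sqrt p)$.*

*Proof.* The case $\kappa=0$ is immediate. Otherwise, a component with processor set $U$ has at least $r(U)\ge c$ segments.

Suppose that there is a giant, with $u$ processors outside it. By (G1), $j+1\ge c\kappa+\max(2,\eta u)$. Hence $j-c\kappa\ge\eta u/2\ge\eta\kappa/2$. This gives $u=O(j)$ and $j-c\kappa\ge\theta j$, which imply all three claims.

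Suppose that there is no giant. Then $j+1\ge\eta p$ and $j-c\kappa\ge\sum_U(r(U)-c)\ge0$, which proves claim 1. Whenever $r(U)>c$,

$$r(U)-c\ge\frac{r(U)}{c+1}\ge\frac{\eta|U|}{c+1}.$$

By (G1), adjacent pieces belong to different processors. So each of the $m$ cuts outside $T$ lies in a component with at least two processors, and these components hold at least $m/c$ processors in total. Those with $r(U)=c$ hold only $O(\sqrt p)$. Thus

$$j-c\kappa\ge\frac{\eta m}{c(c+1)}-O(\sqrt p).$$

This proves claim 3. It also proves claim 2, where $m\ge M/2-1$. ∎

### 4.3 Plans through prescribed cuts

**Lemma 4.4.** *Fix $T$, a set $H$ of $h$ segments, and integers $u\ge k\ge1$. Put $f=cu-h$ and $v=u-k$. Consider the good plans containing $T$ in which $H$ is the segment set of $k$ components with $u$ processors in total. If any exist, then $v\le f$, and they have at most*

$$\frac{(cu)^f}{f!}\cdot\frac{(cu)^v}{v!}\,(Kn\log p)^f\,s^{-cv}\min(R^k,2^X)\tag{4}$$

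*distinct restrictions to $H$. In particular, they have at most*

$$\Lambda^u\,n^{cu-h}s^{-cu}\,\bar s^{\,ck}.\tag{5}$$

*Proof.* Designate one processor in each component as its root. We specify a restriction in five steps.

1. Give the number of pieces in each segment. There are $\binom{cu-1}{f}\le(cu)^f/f!$ choices.
2. Give the sets of pieces that form the $v$ non-root processors. There are at most $(cu)^{cv}/v!$ choices.
3. Give their slacks. By (G3) there are at most $(D+1)^v$ choices.
4. Merge all roots into one vertex. The resulting graph is connected and is already determined. Fix a spanning tree. It has $h+v$ of the $cu$ edges, so $v\le f$. Give the lengths of the other $f-v$ pieces, in at most $(2n)^{f-v}$ ways. The total length is known at every vertex except the merged one, so removing leaves determines all remaining lengths.
5. Group the root pieces into $k$ admissible sets.

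In step 5, the lengths agree with those of some good plan $\sigma$. Repeatedly choosing a set for the first uncovered piece gives at most $R^k$ groupings. A grouping is also determined by those of its sets that are not processors of $\sigma$, which gives at most $2^X$.

Since $(cu)^{c-1}(D+1)\le Kn\log p/s^c$, multiplying the counts gives (4). For (5), bound each of the first two factors by $e^{cu}$, and use $f\le cu$ and $v+k=u$. ∎

This count is too wasteful for a giant component when $T$ is small. There we compare with the number of unconstrained plans instead.

**Lemma 4.5.** *If $|T|=j\ge1$, then $\Pr[T\subseteq F]\le(\Lambda\bar s/n)^j$. If also $j\le M/2$, then $\Pr[T\subseteq F]\le(\Lambda\bar s^{\,1-\theta}/n)^j$.*

*Proof.* Fix $\kappa$, the set $H$ of the $h$ segments in non-giant components, and the number $u=O(j)$ of their processors. There are at most $K^j$ choices. By Lemma 4.3, it suffices to bound the number of corresponding good plans by

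$$Z\,(\Lambda/n)^j\,\bar s^{\,c\kappa}.\tag{6}$$

If there is no giant, apply (5) with $u=p$, $h=j+1$ and $k=\kappa+1$. By (1), $Z\ge K^{-p}(n/s)^M/b$. Since $b\bar s^{\,c}\le n$, we get (6).

Now suppose that there is a giant. It has $p'=p-u$ processors and $t+1$ segments, where $t=j-h$. Let their lengths be $\ell_0,\dots,\ell_t$. The total slack of the giant is determined by these lengths and is at most $p\Delta$.

Let $\Omega$ consist of all groupings of $cp'$ ordered pieces into $c$-sets, together with positive lengths that give nonnegative slacks of this total. Segment boundaries are ignored in $\Omega$. For $p/2<i\le p$ we have $P_i/P_{i-1}\ge(p/2)^{c-1}$. We also have $\binom{p\Delta+p'-1}{p'-1}\le Vb^{-u}$. With the estimate used for (3), these give

$$|\Omega|\le K^{u+1}Z(s/n)^{cu}.\tag{7}$$

We claim that the giant has at most $\Lambda^{t+1}n^{-t}|\Omega|$ possible restrictions $\tau$.

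For each processor of $\tau$, join the segment of its first piece to the segment of each of its other pieces. Label each edge by that other piece. This graph is connected. Choose a spanning tree by a fixed rule that ignores lengths, and call the $t$ pieces labelling its edges *links*. The links belong to some $w\le t$ processors.

For each of these $w$ processors, replace its lengths by any composition of the same load into $c$ long parts. This produces at least $(n/K)^{(c-1)w}$ elements $\tau'\in\Omega$. Given $w$ and $\tau'$, we recover $\tau$ as follows.

1. Give the number $z_i$ of replaced pieces in segment $i$. As $\sum z_i\le ct$, there are at most $K^t$ choices.
2. Find the last piece of each segment, working from left to right. In $\tau'$, the pieces of segment $i$ have total length within $2nz_i$ of $\ell_i$. Starting at its first piece, take the shortest prefix, possibly empty, of length at least $\ell_i-2nz_i$. This prefix lies inside the segment. The rest of the segment has length at most $4nz_i$, so it has at most $16cz_i$ long pieces. Property (G2) survives the replacement within each segment. Hence there are at most $L(16cz_i+1)$ choices for the end, and at most $\Lambda^{t+1}$ over all segments.
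3. The tree is now known. In the $w$ processors, give the old lengths of the pieces that are neither first pieces nor links. There are at most $(2n)^{(c-1)w-t}$ choices.
4. Write the old length of each first piece as the load minus the other lengths. The segment equations now prescribe the net flow at every vertex of the tree, with the link lengths as edge flows. Such a flow is unique.

Double counting and summing over $w$ proves the claim. Multiplying by (5) with $k=\kappa$, or by $1$ if $u=0$, and using (7) gives (6). ∎

**Lemma 4.6.** *If $s\ge(\log p)^{2/\theta}$, then uniformly over all $T$ with $|T|=j>M/2$,*

$$\binom{M-1}{j}\Pr[T\subseteq F]\le e^{o(p)}q_*^{\,j}.$$

*Proof.* Apply (4) to all segments. Then $u=p$, $f=m=M-1-j$ and $v=p-\kappa-1\le m$. By Lemma 4.3,

$$cv=m+(j-c\kappa)-(c-1)\ge(1+\theta)m-O(\sqrt p).$$

The factors $2^X$ and $s^{O(\sqrt p)}$, and the number of values of $\kappa$, are all $e^{o(p)}$. Both $M^v/v!$ and $\binom{M-1}{j}$ are at most $M^m/m!$. Put $\xi=K\log p/s^\theta=o(1)$. Using $n/s=\Theta(1/q_*)$ and (1), the left side is at most

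$$e^{o(p)}q_*^{\,j}\Big(\frac{M^m}{m!}\Big)^3\xi^m\le e^{o(p)}q_*^{\,j}\,e^{3M\xi^{1/3}}=e^{o(p)}q_*^{\,j}.\qquad∎$$

### 4.4 The threshold

Let $W$ be a sample of rate $q_1$, independent of $F$. Among the possible values $F'$ of $F$ with $F'\subseteq F\cup W$, choose one that minimizes $|F'\setminus W|$. The *fragment* is $\Phi=F'\setminus W$. It is a subset of $F$. The next argument is due to Park and Pham [11].

**Lemma 4.7.** $\Pr[|\Phi|=j]\le q_1^{-j}\binom{M-1}{j}\max_{|T|=j}\Pr[T\subseteq F]$.

*Proof.* For each set $Y$ that contains a possible value of $F$, fix one such value $F_Y$. Suppose $\Phi=T$, and let $Y=W\cup T$. Then $F_Y\subseteq F\cup W$ and $F_Y\setminus W\subseteq T$, so minimality forces $T\subseteq F_Y$. The probability is therefore at most

$$\sum_Y\ \sum_{T\subseteq F_Y,\,|T|=j}\Pr[W=Y\setminus T]\,\Pr[T\subseteq F].$$

Finally, $\Pr[W=Y\setminus T]\le q_1^{-j}\Pr[W=Y]$. ∎

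These lemmas combine to give the main theorem.

**Theorem 4.8.** *There is $C=C(c)$ such that, under the standing assumptions and for every fixed $\delta\in(0,1)$:*

- *If $S\ge(1+\delta)S^*+p\log^Cp$, a balanced $c$-partition exists w.h.p.*
- *If $S\le\max\{(1-\delta)S^*,\ \frac15p\ln p\}$, w.h.p. none exists.*

*Proof.* The second statement is in Lemma 4.1. For the first, suppose initially that $\Delta\le n/(2p)$. Fix a sufficiently large $C_0=C_0(c)$.

If $s\le\log^{C_0}p$, Lemma 4.5 lets us apply Theorem 3.1 with $\rho=\Lambda/n$. Taking $\lceil\log_2p\rceil$ independent samples reduces the failure probability to $1/p$. Their total size is at most $p\log^Cp$.

If $s>\log^{C_0}p$, first expose $W$ with $q_1=(1+\delta/2)q_*$. Lemmas 4.6 and 4.7 give

$$\Pr[|\Phi|>M/2]\le\sum_{j>M/2}e^{o(p)}(1+\delta/2)^{-j}=e^{-\Omega(p)}.$$

By Markov's inequality, w.h.p. $W$ satisfies $\Pr[|\Phi|\le M/2\mid W]\ge1/2$. Fix such a $W$ and condition on $|\Phi|\le M/2$. Since $\Phi\subseteq F$, Lemma 4.5 shows that this distribution satisfies the hypothesis of Theorem 3.1 with $\rho=2\Lambda s^{1-\theta}/n$.

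So further samples of total rate $O(\rho\log^2p)$ contain a fragment w.h.p. For large $C_0$ this rate is $o(q_*)$. Any fragment together with $W$ contains all cuts of a plan.

Finally, if $\Delta>n/(2p)$, decrease it to $\lfloor n/(2p)\rfloor$. This only strengthens the requirement. The new parameters satisfy $N/b\le2p^2$ and $s^c\le2$, so the first case applies. ∎

The threshold is thus sharp whenever $S^*/(p\log^Cp)\to\infty$. For $c=2$ it is $\sqrt{eN/(2\beta)}$. This equals $\sqrt{eN/2}$ at $\epsilon=0$, and it is asymptotic to $\sqrt{p/(2\epsilon)}$ when $\epsilon n\to\infty$.

## 5 Scanning with a Reserve

Theorem 4.8 gives no efficient way to find the partition. We now extend the scanning algorithm so that a processor takes one long range and completes its load with $c-1$ short ranges from a reserve. A few processors with more ranges absorb what remains.

We first treat exact balance with $N\le p^{O(1)}$. Put $\lambda=\lceil\ln p\rceil$, $y=\lfloor n/\lambda^2\rfloor$ and $g=\lceil N^{1/c}/p\rceil$. If $n<\lambda^3$ we sample every key, so assume otherwise.

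### 5.1 Drawing cuts from the sample

Give each rank a sequence of independent coins, each showing heads with probability $\lambda^2/n$. To *draw* from a set $A$, toss the next coin of every rank in $A$, and repeat until a pass contains a head. Return a uniformly chosen head from that pass.

The result is uniform on $A$, whatever happened earlier. Except with probability $e^{-\lambda^2}$, the draw takes at most $\lceil n/|A|\rceil$ passes.

We will show that w.h.p. no rank uses more than $g\Lambda$ coins. The ranks with a head among their first $g\Lambda$ coins form an independent sample of expected size at most $pg\Lambda$. Given such a sample and its histogram, the central processor can generate the coins from their conditional distribution. Thus all draws are served by one histogramming round.

### 5.2 Algorithm

1. **Reserve.** For $i=1,\dots,2\lceil p/\lambda\rceil$, draw a cut from the $y$ ranks starting at $i(c+2)\lambda y$. The intervals up to the last cut are *blocks*. Each has at least $(c+1)\lambda y$ keys, and together they have $O(N/\lambda^2)$.

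2. **Offers.** A block with left end $x$ draws $g$ cuts from $(x,x+y]$ and offers the corresponding prefixes. When one is taken, the block discards the others and draws $g$ new offers. It retires after giving away $c\lambda$ prefixes.

3. **Scan.** Start with $x$ at the end of the reserve. While $x+n\le N$, let $\Sigma$ be the set of total lengths of $c-1$ offers from distinct active blocks. Draw $x'$ from $x+n-\Sigma$. Give a new processor the range $[x,x')$ and offers that bring its load to exactly $n$. Set $x=x'$.

4. **Finish.** Concatenate the remaining intervals into a line of $rn$ keys, where $r=O(p/\lambda^2)$. Take $k=K\lambda$. For each $i=1,\dots,r-1$:
   - Draw $x_0$ from $(in,in+y]$, and then $x_t$ from $(x_{t-1},x_{t-1}+y]$ for $t=1,\dots,k$.
   - Let $\Sigma$ be the set of subset sums of the $k$ gap lengths $x_t-x_{t-1}$.
   - Draw the boundary between the $i$th and $(i+1)$st remaining processors from $in-\Sigma$, and transfer the corresponding gaps to the $i$th.

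In step 4 the neighborhoods of different boundaries are disjoint, since $ky=o(n)$. The first $i$ remaining processors receive exactly $in$ keys, so every load equals $n$.

**Lemma 5.1.** *W.h.p., $|\Sigma|\ge n/(g\Lambda)$ throughout step 3, and $|\Sigma|\ge y/4$ throughout step 4.*

*Proof.* At most $(c-1)p$ prefixes are taken, so at least half of the blocks stay active. There are therefore always $\Omega((pg/\lambda)^{c-1})$ ways to choose the offers in step 3.

The lengths of all $O(pg)$ offers, listed in the order drawn, are independent and uniform on $\{1,\dots,y\}$. By Lemma A.1, w.h.p. each integer is the sum of at most $\Lambda(1+(pg)^{c-1}/y)$ sets of $c-1$ offers. Hence $|\Sigma|\ge\min((pg)^{c-1},y)/\Lambda$. The first claim follows because $(pg)^{c-1}\ge n/g$.

In step 4, add the gaps one at a time. If the current set of sums has $|\Sigma|\le y/4$, a new uniform gap length $d$ satisfies

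$$\mathbb E|\Sigma\cap(\Sigma+d)|\le|\Sigma|^2/y\le|\Sigma|/4.$$

So the set grows by a factor of at least $3/2$ with probability at least $1/2$. As $\log y=O(\lambda)$, a Chernoff bound shows that $K\lambda$ gaps suffice except with probability $p^{-2}$. A union bound over the boundaries completes the proof. ∎

**Theorem 5.2.** *Under the standing assumptions, one histogram of $(p+(N/b)^{1/c})\log^{O(1)}p$ samples suffices to find a balanced partition w.h.p., with a number of operations polynomial in $p$. The partition has at most $cp+O(p/\log p)$ ranges. All but $O(p/\log^2p)$ processors have at most $c$ ranges, and the others have $O(\log p)$.*

*Proof.* Consider exact balance first. Steps 1 and 2 use $O(g\lambda^3)$ coins per rank. The sets drawn from in step 3 are disjoint, so by Lemma 5.1 that step uses at most $g\Lambda$ coins per rank. Step 4 uses $O(\lambda^3)$. This gives the sample size. Each $\Sigma$ is computed in polynomial time, by enumeration in step 3 and by dynamic programming in step 4.

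Step 4 adds $O(\lambda)$ cuts per processor to the $O(p/\lambda)$ junctions between the remaining intervals. Each block retains at least $\lambda y=\Omega(n/\lambda)$ keys, so one processor meets $O(\lambda)$ junctions. This gives the range counts.

For general $\epsilon$, use the exact algorithm if $\epsilon n\le\lambda^2$, since then $b\le\lambda^2+1$. Otherwise put $n'=\lceil\lambda^2/\epsilon\rceil\le n$, and let cell $i$ consist of the ranks in $[in/n',(i+1)n/n')$. There are $N'=pn'=O(\lambda^2N/b)$ cells, each with at least $n/(2n')$ ranks.

Run the exact algorithm on the cells, treating a cell as sampled if it contains a sampled key. If that algorithm needs rate $q'\le1/2$, a sample of size $4q'N'$ provides it after thinning. If $q'>1/2$, a sample of size $O(N'\log p)$ meets every cell w.h.p. Place each cut at a sampled key of its cell. Every load then differs from $n$ by $O(\lambda n/n')$, which is at most $\epsilon n$. ∎

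By parts 1 and 3 of Lemma 4.1, this sample size is optimal up to polylogarithmic factors for independent sampling and this total number of ranges.

## 6 Running times

In the BSP accounting of [7], sampling and histogramming $S$ keys take $O(1)$ supersteps and $O(S)$ communication. Our partitions have $O(p)$ ranges, so broadcasting one costs $O(p)$. The data exchange still needs at most one message per ordered pair of processors.

| Method | Ranges per processor | Rounds | Overall sample size |
|---|---|---|---|
| Scanning [2, 7] | $1$ | $1$ | $O(p\log p+p/\epsilon)$ |
| HSS [7] | $1$ | $k$ | $O(kp(\log p/\epsilon)^{1/k})$ |
| Yang et al. [14] | $1$ | $O(\log^*p+\log\frac1\epsilon)$ | $O(p+p\log\frac1\epsilon)$ |
| Theorem 4.8 | at most $c$ | $1$ | $(1+\delta)S^*+p\log^Cp$ |
| Theorem 5.2 | at most $c+o(1)$ on average | $1$ | $(p+S^*)\log^{O(1)}p$ |

The savings are in samples for a given number of rounds, and they cost more central computation. For Theorem 4.8 we know only exhaustive search. The polynomial in Theorem 5.2 has a degree that depends on $c$ and $a$. We have not implemented either method and make no claim about wall-clock time.

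## 7 Conclusion

When $\min(N,p/\epsilon)$ is polynomial in $p$, one histogram of an independent sample supports a balanced $c$-partition once the sample size passes $S^*=\Theta(\min(N,p/\epsilon)^{1/c})$. This holds up to a factor $1+o(1)$ and an additive $p\,\mathrm{polylog}\,p$. Three questions remain open:

- Can the additive term be reduced to $O(p\log p)$?
- Can the threshold be reached in polynomial time with no exceptional processors?
- How do extra ranges combine with extra rounds?

## A Analysis of Random Plans

The following bound on additive representations is in the spirit of [5].

**Lemma A.1.** *Consider $B$ independent batches, each of at most $c$ integers in $[1,2y]$. Suppose that any specified nonempty set of at most $c-1$ members of one batch has any given sum with probability at most $K/y$. Let $D\ge1$ and $y/D\le p^{O(1)}$. Then w.h.p. every interval of length $D$ contains the sums of at most $K(1+B^{c-1}D/y)\log^{c-1}p$ sets of $c-1$ members.*

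*Proof.* Put $A=K(1+B^{c-1}D/y)$. We prove the bound $R_k=A(K\log p)^k$ for sets of size $k\le c-1$, by induction from the trivial case $k=0$.

Fix an interval $J$ of length $2D$. Let $Y_t$ count the $k$-sets with sum in $J$ whose last batch is $t$. Its expectation given the earlier batches is at most $A/B$. If the bounds for smaller sets hold, then $Y_t\le G:=2^{c+1}R_{k-1}$. Using $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_t\min(Y_t,G)/G\Big)\le e^{2A/G}\le e^2.$$

So the truncated sum exceeds $K'G\ln p$ with probability $O(p^{-K'})$. Take a union bound over $O(1+y/D)$ intervals $J$, chosen so that every relevant interval of length $D$ lies in one of them. ∎

*Proof of Lemma 4.2.*

**(G1).** The pieces of $u$ given processors form a uniform $cu$-subset of the indices. At most $\binom Mr^2$ subsets have $r$ runs, and $\binom M{cu}\ge\binom pu^c$. For $u\le p/2$ and small $\eta$, the expected number of $u$-sets with $r(U)\le\eta u$ is therefore at most

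$$u\Big(\frac{ecp}{\eta u}\Big)^{2\eta u}\binom pu^{1-c}\le u(u/p)^{u/2}.$$

These bounds sum to $o(1)$.

Any other set with $r(U)\le c$ has $u<c/\eta$. For bounded $u$, the expected number of sets with $r$ runs is $O(p^{r-(c-1)u})$. For $u\ge2$ this is $o(1)$ if $r<c$, and $O(1)$ if $r=c$. Markov's inequality handles both cases.

For $u=1$, we need that no two cyclically adjacent indices share a processor. For fixed $t$, any $t$ given adjacent pairs each lie within a processor with probability $O(M^{-t})$. If the pairs are disjoint, the probability is $(1+o(1))((c-1)/M)^t$. Only $O(M^{t-1})$ tuples of pairs overlap. So the number of such pairs has factorial moments tending to $(c-1)^t$, and it is zero with probability $e^{1-c}+o(1)$.

**(G2).** Mark a longest piece of each processor, breaking ties at random. The marked pieces are long, and by symmetry they form a uniform $p$-subset. A given run of $L$ pieces avoids them with probability at most $(1-1/c)^L\le p^{-3}$. Take a union bound over the runs.

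**(G3).** This is trivial if $D>p\Delta$. Otherwise, a given slack is at least $D$ with probability

$$\prod_{i=1}^{p-1}\Big(1-\frac D{p\Delta+i}\Big)\le e^{-D/(2b)}\le p^{-2}.$$

**(G4).** Condition on the grouping and the slacks, so that the processors are independent batches. A nonempty proper subset of a processor's pieces has any given sum with probability at most $(2n)^{c-2}/\binom{n_i-1}{c-1}\le K/n$. Lemma A.1 with $B=p$ and $y=n$ gives the bound $R$.

A $c$-set that is not a processor meets some processor in a nonempty proper subset. It is therefore admissible with probability $O(D/n)$. The expected number of such admissible sets is $O(p^cD/n)=O(p\log p/s^c)$, and Markov's inequality gives the bound $X$ with probability $1-o(1)$. ∎
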